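\documentclass[onefignum,onetabnum]{siamart190516}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathtools,bm}
\renewcommand{\vec}{\bm}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newsiamthm{remark}{Remark}

\title{Mesh-independent dimension bounds for compound Krylov subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We ask how large a truncated compound Krylov subspace can become when the cut-off tolerance $\delta$ is fixed and the finite element mesh is arbitrary. For planar diffusion with a scalar coefficient that is constant on each of $s$ polygons, a square integrable load, and linear elements, we show that the dimension is $O(\log^3(1/\delta))$ on all shape-regular meshes fitted to the polygons. The singular values of the linearisation matrices and the Kolmogorov widths of the discrete solution set are bounded by $C\exp(-cn^{1/3})$. The exponent $1/3$ is optimal for both quantities. The worst case is attained for the $2\times2$ checkerboard by slightly perturbed uniform meshes depending on $n$, although the continuous problem has exponentially decaying widths. For an anisotropic problem obtained by stretching one half of a square, the widths decay exponentially on every mesh, but the worst-case dimension of the compound Krylov subspace is at least a power of $1/\delta$.
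\end{abstract}

\section{Introduction}

Let $V$ be a finite dimensional Hilbert space, $b\in V$, and let $A_1,\ldots,A_s$ be positive semidefinite operators on $V$ whose sum is the identity. For $\vec\sigma$ in a compact set $S\subset(0,\infty)^s$, consider the problem: find $u(\vec\sigma)\in V$ such that
\begin{equation}\label{eq:sys}
A(\vec\sigma)u(\vec\sigma)=b,\qquad A(\vec\sigma)=\sum_{i=1}^s\sigma_iA_i .
\end{equation}
In our setting, the $A_i$ are preconditioned finite element (FE) stiffness matrices of a planar diffusion equation. The error of the best reduced basis with $n$ elements is the \emph{Kolmogorov width}
\begin{equation*}
d_n:=\inf_{\dim Y\le n}\ \sup_{\vec\sigma\in S}\ \dist(u(\vec\sigma),Y).
\end{equation*}

The \emph{compound Krylov} (CK) method of Autio and Hannukainen \cite{AH} builds a reduced basis from the \emph{linearisation matrices} $L_k$, whose $s^k$ columns are the vectors $A_{i_1}\cdots A_{i_k}b$. At step $k$, it projects the current subspace out of $L_k$ and keeps the singular vectors whose singular values exceed a tolerance $\delta$. In the experiments of \cite{AH}, these singular values appear to decay exponentially, and the dimension changes little between two meshes. A proof of the decay is left open there.

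This suggests the following question. \emph{What is the largest dimension that the method can produce for a given $\delta$ as the mesh varies, and how does it compare with the best reduced basis?} Estimates for the differential equation do not answer it. They carry over to \eqref{eq:sys} only down to the discretisation error. Moreover, $L_k$ treats the parameters as non-commuting variables, so its numerical rank is not controlled by $d_n$.

Two lines of earlier work are relevant. The first uses polynomial approximation in $\vec\sigma$. Bachmayr and Cohen \cite{BC} prove that $d_n\le C\exp(-cn^{1/(s-1)})$, by an argument valid on every mesh. For $s=2$ a single Krylov subspace suffices, see also \cite{LZZ}. For the continuous problem on the $2\times2$ checkerboard, symmetry gives $d_n\le Ce^{-cn}$ \cite[Cor.~4.2]{BC}. The second line concerns local approximation of the solutions for one fixed coefficient \cite{BH,BL}. Here Hauck, Ma and Peterseim \cite{HMP} recently obtained the rate $\exp(-cn^{1/(d-1)})$ for continuous problems in dimension $d$. Localised model reduction, e.g.\ \cite{ABSY}, combines such local spaces with the observation that few parameters are active on a small patch. Our upper bound uses this observation too.

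We answer the question for linear elements on fitted shape-regular meshes, for two model problems.
\begin{enumerate}
\item {\bf Piecewise constant material parameter.} For any polygonal partition and any load in $L^2$, the dimension is $O(\log^3(1/\delta))$, uniformly in the mesh and in the number of steps. Both $d_n$ and the $n$th singular value of $L_k$ are at most $C\exp(-cn^{1/3})$, see Theorem~\ref{thm:upper}. For $s\ge5$, this improves the exponent in \cite{BC}. For checkerboards with even numbers of rows and columns and a constant load, all three bounds are attained up to the values of the constants, see Theorem~\ref{thm:lower}. For these, the CK method has the optimal worst-case order among all reduced basis methods, and exponential decay does not hold uniformly in the mesh.
\item {\bf Deformation of geometry.} If one half of a square is stretched by a variable factor, then $d_n\le Ce^{-cn}$ on every mesh. However, for a constant load, the worst-case singular values of the matrices $L_k$ decay only algebraically, see Theorem~\ref{thm:alg}.
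\end{enumerate}
The meshes in the lower bounds depend on $n$. They differ from a uniform mesh by moving some nodes by an arbitrarily small fixed fraction of the mesh size.

Section~\ref{sec:bg} introduces the two problems and the method. The upper bounds are proved in Section~\ref{sec:upper}. Section~\ref{sec:mesh} studies the perturbed meshes, Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:con} discusses what remains open.

\section{Background}\label{sec:bg}
We first describe the FE problems and then recall the objects introduced in \cite{AH}.

\subsection{Finite element setting}
A \emph{polygon} is the interior of a simple closed polygonal curve. Let the polygon $\Omega\subset\mathbb R^2$ be partitioned into polygonal subdomains. A \emph{mesh} is a conforming triangulation of $\Omega$ such that each element lies in one subdomain and all angles are at least a fixed $\theta_0>0$. It need not be quasi-uniform. Let $V\subset H^1_0(\Omega)$ be the space of piecewise linear functions, extended by zero outside $\Omega$. We set
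\begin{equation*}
\langle u,v\rangle=\int_\Omega\nabla u\cdot\nabla v,\qquad \|v\|=\langle v,v\rangle^{1/2},\qquad \langle b,v\rangle=\int_\Omega fv,
\end{equation*}
where $\|f\|_{L^2(\Omega)}\le1$. Passing to an orthonormal basis of $V$ corresponds to the split preconditioning with the Laplacian used in \cite{AH}.

\subsubsection{Example 1: Piecewise constant material parameter}
Let the subdomains be $\Omega_1,\ldots,\Omega_s$, where $s\ge2$. For $a>1$, let
\begin{equation*}
\langle A_iu,v\rangle=\int_{\Omega_i}\nabla u\cdot\nabla v\qquad\mbox{and}\qquad S=[1,a]^s .
\end{equation*}
The $N_1\times N_2$ \emph{checkerboard} is the partition of the unit square into $N_1$ equal rows and $N_2$ equal columns.

\subsubsection{Example 2: Deformation of geometry}
Let $\Omega_-$ and $\Omega_+$ be the lower and upper halves of the unit square. Stretch $\Omega_-$ vertically by a factor $t\in[1/a,a]$ and pull the Laplacian back to the square. This gives $s=3$,
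\begin{equation*}
\langle A_iu,v\rangle=\int_{\Omega_-}\partial_iu\,\partial_iv\quad(i=1,2),\qquad\langle A_3u,v\rangle=\int_{\Omega_+}\nabla u\cdot\nabla v,
\end{equation*}
and $S=\{(t,1/t,1)\mid 1/a\le t\le a\}$. The load is kept fixed on the square. This is the second example of \cite{AH} with two layers instead of three and without the hole.

\subsection{Linearisation matrices and truncation}
We denote singular values by $\mu_1\ge\mu_2\ge\ldots$, continued by zeros, and the orthogonal projection onto $Y$ by $P_Y$. For a word $\vec i\in\{1,\ldots,s\}^k$, write $|\vec i|=k$ and $A_{\vec i}=A_{i_1}\cdots A_{i_k}$. The matrix $L_k:\mathbb R^{s^k}\to V$ has the columns $A_{\vec i}b$ with $|\vec i|=k$, so that $A(\vec\sigma)^kb=L_k\vec\sigma^{\otimes k}$. The following space is the output of the first algorithm in \cite[Sec.~4]{AH} with a constant tolerance.

\begin{definition}\label{def:CK}
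Let $0<\delta\le1/2$ and $CK^\delta_1=\operatorname{span}(b)$. The space $CK^\delta_{k+1}$ is spanned by $CK_k^\delta$ and those left singular vectors of $(I-P_{CK^\delta_k})L_k$ whose singular values exceed $\delta$.
\end{definition}
For every $k<j$, the definition gives
\begin{equation}\label{eq:count}
\|(I-P_{CK_j^\delta})L_k\|\le\delta,\qquad\mbox{and hence}\qquad\dim CK^\delta_j\ge\#\{n\mid\mu_n(L_k)>\delta\}.
\end{equation}

\begin{lemma}\label{lem:hom}
{\rm(i)} If $|\vec i|\le k$, then $A_{\vec i}b=L_k\vec c$ for some $\vec c$ with $|\vec c|\le s^{k/2}$.

{\rm(ii)} For any subspace $Y\subset V$ and any $\vec\sigma\in[1,a]^s$,
\begin{equation*}
\dist(u(\vec\sigma),Y)\le(k+1)s^{k/2}\|(I-P_Y)L_k\|+(1-1/a)^{k+1}\|b\|.
\end{equation*}
\end{lemma}
\begin{proof}
For (i), multiply by $(A_1+\cdots+A_s)^{k-|\vec i|}=I$. For (ii), let $\vec1=(1,\ldots,1)$ and $\vec\rho=\vec1-\vec\sigma/a$. Then $\|A(\vec\rho)\|\le1-1/a$ and $u(\vec\sigma)=a^{-1}\sum_{l\ge0}A(\vec\rho)^lb$. For $l\le k$ we have $A(\vec\rho)^lb=L_k(\vec1^{\otimes(k-l)}\otimes\vec\rho^{\otimes l})$, and the other terms are bounded by a geometric series.
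\end{proof}

\section{Upper bounds on all meshes}\label{sec:upper}
This section treats Example~1. The constants $C,c>0$ depend only on the partition and on $\theta_0$. At accuracy $e^{-m}$, the dimension is a product of three factors of order $m$: a number of local solutions, a number of values of the local contrast, and a number of length scales near the corners.

We denote the nodal interpolation operator by $I_h$. For a Lipschitz function $0\le\chi\le1$, an element $K$, and $u$ affine on $K$, the inverse inequality gives
\begin{equation}\label{eq:cut}
\|\nabla I_h(\chi u)\|_{L^2(K)}\le\|\nabla u\|_{L^2(K)}+C\|\nabla\chi\|_\infty\|u\|_{L^2(K)} .
\end{equation}

\subsection{Discs meeting two subdomains}
Fix a centre and a radius $R$, and let $B_r$ be the disc of radius $r$ with this centre. In this subsection, $P$ is the orthogonal projection onto the functions in $V$ supported in $\overline{B_{2R}}$, and all spaces are complexified.

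The next lemma is a discrete planar counterpart of \cite[Thm.~1]{HMP}. We use nested discs as in \cite{BH,BL}. Combining an estimate on thin rings with determinants goes back to the dimension bounds for harmonic functions in \cite{CM,Li}.

\begin{lemma}\label{lem:local}
Let $1\le i\le s$, $t\in\mathbb C$, $|t|\le1/2$, and $\mathcal H_t=\{u\in V\mid P(I-tA_i)u=0\}$. For each $m\in\mathbb N$ there is a space $Y_t\subset L^2(B_R)^2$ of dimension at most $Cm$ such that
\begin{equation*}
\dist(\nabla u|_{B_R},Y_t)\le e^{-m}\|u\|\qquad\mbox{for all }u\in\mathcal H_t .
\end{equation*}
\end{lemma}
\begin{proof}
Let $d=R/m$, $R\le r\le2R-d$, and $\mathcal R=B_{r+d}\setminus\overline{B_r}$. Call an element large if its diameter exceeds $d/3$. A large element meeting $\mathcal R$ covers an area of at least $cd^2$ within distance $d$ of $\mathcal R$, so there are at most $Cm$ such elements. Assume that $u\in\mathcal H_t$ vanishes on all of them and has mean zero on each of $4m$ equal sectors of $\mathcal R$. These are at most $n:=\lceil Cm\rceil$ linear conditions. By the Poincar\'e inequality, $\|u\|_{L^2(\mathcal R)}\le Cd\|\nabla u\|_{L^2(\mathcal R)}$.

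Let $\chi=1$ on $B_{r+d/3}$, $\chi=0$ outside $B_{r+2d/3}$, $|\nabla\chi|\le3/d$, and put $\phi=I_h(\chi u)$. Then $\phi=u$ on every element meeting $\overline{B_r}$, and $\phi=0$ on every element not contained in $B_{r+d}$. The remaining elements lie in $\mathcal R$. Thus \eqref{eq:cut} gives $\|\nabla\phi\|_{L^2(\mathcal R)}\le C\|\nabla u\|_{L^2(\mathcal R)}$. Testing the equation of $u$ with $\phi$ yields $\|\nabla u\|^2_{L^2(B_r)}\le C\|\nabla u\|^2_{L^2(\mathcal R)}$, and therefore
\begin{equation*}
\|\nabla u\|_{L^2(B_r)}\le\vartheta\|\nabla u\|_{L^2(B_{r+d})},\qquad\vartheta^2=C/(1+C)<1 .
\end{equation*}

Hence the restriction map from $\nabla\mathcal H_t|_{B_{r+d}}$ to $\nabla\mathcal H_t|_{B_r}$ has $\mu_1\le1$ and $\mu_{n+1}\le\vartheta$. The restriction from $B_{2R}$ to $B_R$ is a product of $m$ such maps. Horn's inequality \cite{Horn} states that $\mu_1\cdots\mu_{2n}$ is submultiplicative. So the product satisfies $\mu_{2n}^{2n}\le\vartheta^{nm}$, that is, $\mu_{2n}\le\vartheta^{m/2}$. Replacing $m$ by a fixed multiple of $m$ gives the claim.
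\end{proof}

\begin{lemma}\label{lem:two}
Assume that $B_{2R}$ meets at most two subdomains. For each $m\in\mathbb N$ there is a space $Y\subset L^2(B_R)^2$ of dimension at most $Cm^2$ such that
\begin{equation*}
\dist(\nabla A_{\vec i}b|_{B_R},Y)\le4(2e)^{|\vec i|}e^{-m}\|b\|\qquad\mbox{whenever }|\vec i|\le m.
\end{equation*}
\end{lemma}
\begin{proof}
Number the subdomains so that $B_{2R}$ does not meet $\Omega_l$ for $l>2$. Put $T=PA_1$. Then $PA_2=P-T$ and $PA_l=0$ for $l>2$, so
\begin{equation*}
A_1=T+(I-P)A_1,\qquad A_2=I-T+(I-P)(A_2-I),\qquad A_l=(I-P)A_l .
\end{equation*}
In each formula the last term is a contraction with range in $\ker P$. Induction on $k=|\vec i|$ gives
\begin{equation*}
A_{\vec i}b=\pi(T)b+\sum_{r<k}T^rz_r,\qquad Pz_r=0,\qquad\sum_{r<k}\|z_r\|\le(2^k-1)\|b\|,
\end{equation*}
where $\pi$ is a polynomial of degree at most $k$.

Let $Pz=0$, and let $t$ run through the $m$ solutions of $t^m=e^{-m}$. The function $v_t=(I-tT)^{-1}z$ lies in the space $\mathcal H_t$ of Lemma~\ref{lem:local} for $i=1$, and $\|v_t\|\le2\|z\|$. For $0\le r<m$, the Neumann series gives
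\begin{equation*}
\frac1m\sum_tt^{-r}v_t=T^rz+\sum_{l\ge1}e^{-lm}T^{r+lm}z .
\end{equation*}
Hence $\nabla T^rz|_{B_R}$ is within $4e^{r-m}\|z\|$ of $\sum_tY_t$. Let $Y$ be spanned by the real and imaginary parts of the elements of $\sum_tY_t$ and by $\nabla T^rb|_{B_R}$ for $r\le m$.
\end{proof}

\subsection{Corners and long products}
Let $\mathcal V$ be the set of all corners of the subdomains. Near $\mathcal V$ we use the hole-filling technique of Widman \cite{Wid}.

\begin{lemma}\label{lem:corner}
There is $\alpha>0$ such that $\|\nabla A_{\vec i}b\|_{L^2(B(v,r))}\le C^{|\vec i|+1}r^\alpha$ for all $v\in\mathcal V$, $r>0$, and all words $\vec i$.
\end{lemma}
\begin{proof}
Write $B_r=B(v,r)$ and $[g]=\sup_{r>0}r^{-\alpha}\|g\|_{L^2(B_r\cap\Omega)}$. We show that, for a suitable $\alpha\le1/2$,
\begin{equation}\label{eq:morrey}
u\in V,\quad\langle u,\phi\rangle=\int_\Omega g\cdot\nabla\phi\ \mbox{ for all }\phi\in V\qquad\Longrightarrow\qquad[\nabla u]\le C[g].
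\end{equation}
This suffices. For $u=b$, take for $g$ the gradient of the Newtonian potential of $f$, which is bounded in $L^4(\Omega)$, so that $[g]\le C$. For $u=A_iu'$, take $g=\nabla u'$ on $\Omega_i$ and $g=0$ elsewhere.

The point $v$ is a node. Let $h_v$ be the largest diameter of an element containing it. By shape regularity, these elements cover $\Omega\cap B_{ch_v}$, and $\operatorname{diam}K\le C(h_v+\dist(K,v))$ for all elements $K$. So there is $C_0\ge2$ such that, for $r\ge h_v$, every element meeting $B_r$ lies in $B_{C_0r}$. Put $C_1=2C_0^2$ and $E(r)=\|\nabla u\|^2_{L^2(B_r)}$.

Let $h_v\le r\le r_0$, where $r_0$ is a small constant. Let $\bar u$ be the mean of $u$ over the ring $B_{C_1r}\setminus B_r$ if $v\in\Omega$, and let $\bar u=0$ if $v\in\partial\Omega$. In the second case $u$ vanishes on a fixed sector of the ring, so the Poincar\'e inequality on the ring applies to $u-\bar u$ in both cases. Test with $\phi=I_h(\chi(u-\bar u))$, where $\chi=1$ on $B_{C_0r}$, $\chi=0$ outside $B_{2C_0r}$, and $|\nabla\chi|\le1/r$. By \eqref{eq:cut} and Young's inequality,
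\begin{equation*}
E(r)\le C\big(E(C_1r)-E(r)\big)+C\|g\|^2_{L^2(B_{C_1r}\cap\Omega)} .
\end{equation*}
Thus $E(r)\le\vartheta E(C_1r)+(C_1r)^{2\alpha}[g]^2$ with a constant $\vartheta<1$. Choose $\alpha$ so that $\vartheta C_1^{2\alpha}<1$. Since also $E(r)\le\|g\|^2_{L^2(\Omega)}\le C[g]^2$ for all $r$, we obtain $\sup_{r\ge h_v}r^{-2\alpha}E(r)\le C[g]^2$. For $r<h_v$ we have $E(r)\le C(r/h_v)^2E(h_v)$, because $\nabla u$ is constant on each element. This proves \eqref{eq:morrey}.
\end{proof}

\begin{lemma}\label{lem:tail}
There are a constant $\vartheta<1$ and a space $Y_0\subset V$ of dimension at most $s$ such that, in the Frobenius norm, $\|(I-P_{Y_0})L_k\|_F^2\le\vartheta^k\|b\|^2$ for all $k$.
\end{lemma}
\begin{proof}
Let $V_i=V\cap H^1_0(\Omega_i)$, and let $V_*$ be the orthogonal complement of $\bigoplus_iV_i$. The operator $A_i$ is the identity on $V_i$, vanishes on $V_l$ for $l\neq i$, and leaves $V_*$ invariant. Let $Y_0$ be spanned by the functions $P_{V_i}b$.

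A function $u\in V_*$ has the least energy in $\Omega_i$ among the FE functions with the same values on $\partial\Omega_i$. The exterior of $\Omega_i$ is a connected Lipschitz domain. Extend $u$ from there into $\Omega_i$ and apply the Scott--Zhang operator \cite{SZ}, which is stable in the $H^1$-seminorm and preserves piecewise linear boundary values. This gives $\|\nabla u\|_{L^2(\Omega_i)}\le C\|\nabla u\|_{L^2(\Omega\setminus\Omega_i)}$. Hence $A_i\le\vartheta I$ on $V_*$ for a constant $\vartheta<1$, and
\begin{equation*}
\sum_i\|A_iu\|^2\le\vartheta\sum_i\langle A_iu,u\rangle=\vartheta\|u\|^2 .
\end{equation*}
Iterate this inequality, starting from $u=P_{V_*}b$.
\end{proof}

\subsection{The dimension estimate}
We now combine the local bounds. The determinant argument in the proof is modelled on the analysis of greedy algorithms in \cite{DPW}.

\begin{theorem}\label{thm:upper}
Consider Example~1 with $\|f\|_{L^2(\Omega)}\le1$. There are $C,c>0$, depending only on the partition and on $\theta_0$, such that on every mesh
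\begin{equation*}
\mu_n(L_k)\le Ce^{-cn^{1/3}}\qquad\mbox{and}\qquad\dim CK^\delta_j\le C\log^3(1/\delta)
\end{equation*}
for all $n,k,j\in\mathbb N$ and $0<\delta\le1/2$. With constants depending also on $a$, the Galerkin solution of \eqref{eq:sys} from $CK^\delta_j$ has energy error at most $C\delta^c$ for all $\vec\sigma\in S$ if $j\ge\log(1/\delta)$, and $d_n\le Ce^{-cn^{1/3}}$.
\end{theorem}
\begin{proof}
Let $m\in\mathbb N$ and $\rho=e^{-m/\alpha}$. Since the partition is polygonal, there is $c_0>0$ such that $B(x,2c_0\dist(x,\mathcal V))$ meets at most two subdomains for every $x\in\Omega\setminus\mathcal V$. The set $\{x\in\Omega\mid\dist(x,\mathcal V)\ge\rho\}$ is covered by $Cm$ discs of the form $B(x,c_0\dist(x,\mathcal V))$, a bounded number for each dyadic scale. Split the set into disjoint pieces, one in each disc. On each piece use the restriction of the space in Lemma~\ref{lem:two}. On the rest of $\Omega$, approximate by zero and use Lemma~\ref{lem:corner}. We obtain a subspace of $L^2(\Omega)^2$ of dimension at most $Cm^3$ that approximates $\nabla A_{\vec i}b$ to within $C^{|\vec i|+1}\sqrt m\,e^{-m}$ for $|\vec i|\le m$.

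Project this subspace orthogonally onto $\nabla V$, which does not increase the errors, and add $Y_0$. Call the resulting subspace of $V$ by $Y$. We use the above bound for $k\le cm$, with $c$ small, and Lemma~\ref{lem:tail} for $k>cm$. This gives
\begin{equation}\label{eq:frob}
n:=\dim Y\le Cm^3\qquad\mbox{and}\qquad\varepsilon^2:=\sum_{k\ge0}\|(I-P_Y)L_k\|_F^2\le Ce^{-cm}.
\end{equation}
The bound for the singular values follows.

Suppose that at least $2n$ vectors are added to $b$ in Definition~\ref{def:CK}, and let $q_1,\ldots,q_{2n}$ be the first of them. If $q_l$ is added at step $k$ and $\vec c_l$ is the corresponding right singular vector, put $y_l=L_k\vec c_l$. Let $Z$ have the columns $y_l$. The matrix $(\langle q_l,y_{l'}\rangle)$ is triangular with diagonal entries larger than $\delta$, so $\mu_1(Z)\cdots\mu_{2n}(Z)\ge\delta^{2n}$. The vectors $\vec c_l$ belonging to one step are orthonormal, so \eqref{eq:frob} gives $\mu_{n+1}(Z)\le\varepsilon$. Since $\sum_iA_i^2\le I$, we have $\|L_k\|_F\le\|b\|$ and hence $\|Z\|_F^2\le2n\|b\|^2$. By the inequality of arithmetic and geometric means,
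\begin{equation*}
\delta^{2n}\le(2\|b\|^2)^{n/2}\varepsilon^n .
\end{equation*}
This is false for $m=\lceil C\log(1/\delta)\rceil$ with $C$ large. Hence $\dim CK_j^\delta\le2n\le C\log^3(1/\delta)$.

Finally, apply Lemma~\ref{lem:hom}(ii) and \eqref{eq:count} with $k=\lfloor\log(1/\delta)/(2\log s)\rfloor<j$. We get $\dist(u(\vec\sigma),CK_j^\delta)\le C\delta^c$. The Galerkin error in the energy norm is at most $\sqrt a$ times this distance. Together with the dimension bound, this also gives the estimate for $d_n$.
\end{proof}

\section{Perturbed criss-cross meshes}\label{sec:mesh}
In this section we introduce meshes for which moving a node changes the stiffness matrix, after static condensation, by a matrix of rank one. We then estimate how such perturbations interact with each other and with the load $f=1$.

\subsection{Static condensation}
We rescale the unit square to $\Omega=(-\ell,\ell)^2$ with $\ell\in\mathbb N$ and keep $f=1$. This multiplies $b$, $d_n$, and $\mu_n(L_k)$ by $4\ell^2$. The integer grid divides $\Omega$ into \emph{cells}, which we identify with their centres $x\in(\mathbb Z+\frac12)^2$.

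\begin{definition}
Let $0<\epsilon\le1/4$. An \emph{$\epsilon$-mesh} is obtained by joining the four corners of each cell $x$ to an inner node $x+(t_x,0)$, where $0\le t_x\le\epsilon$. We call $w_x=t_x^2/2$ the \emph{weight} of the cell.
\end{definition}
These meshes are quasi-uniform, with angles bounded below by an absolute constant. For corner values $v_{00},v_{10},v_{01},v_{11}$ on the cell $x$, put
\begin{gather*}
D_1v=\tfrac12(v_{10}+v_{11}-v_{00}-v_{01}),\qquad D_2v=\tfrac12(v_{01}+v_{11}-v_{00}-v_{10}),\\
\eta_xv=v_{00}-v_{10}-v_{01}+v_{11}.
\end{gather*}
Let $\varphi$ be the hourglass function of the cell. It has corner values $1,-1,-1,1$ and vanishes at the inner node. Let $\G\subset V$ consist of the functions that, on each cell, are affine up to a multiple of $\varphi$. Such a function is determined by its values on $\mathbb Z^2$, so we regard $\G$ as a space of grid functions that does not depend on the weights.

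On one cell, the affine functions, $\varphi$, and the hat function of the inner node are mutually orthogonal for both forms $\int\partial_iu\,\partial_iv$. Indeed, the gradients of the last two have mean zero, and under reflection in the horizontal midline $\varphi$ is odd and the hat function is even. Computing $\nabla\varphi$ on the four triangles gives $\int(\partial_1\varphi)^2=2$ and $\int(\partial_2\varphi)^2=2+8t_x^2$. Hence, for $v\in\G$, the integrals over the cell are
\begin{equation}\label{eq:cell}
\int(\partial_1v)^2=(D_1v)^2+\tfrac18(\eta_xv)^2,\qquad\int(\partial_2v)^2=(D_2v)^2+(\tfrac18+w_x)(\eta_xv)^2 .
\end{equation}
The load on $\G$ is $F(v)=\sum_{z\in\mathbb Z^2}v(z)$ for all weights.

By this orthogonality, $\G$ is invariant under every $A_i$ in both examples. Projection onto $\G$ increases neither widths nor singular values. Therefore \emph{we replace $V$ by $\G$ in the rest of the paper}. We write $\E$ for the Dirichlet form of the mesh with zero weights, and $\E_\sigma$ for the bilinear form in which each cell is multiplied by a scalar $\sigma(x)$. Gradients of grid functions refer to this unperturbed mesh.

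\subsection{Interaction of two cells}
After a Fourier transform in one coordinate, with frequency $\theta$, a grid function becomes a function $\psi$ of the other coordinate. Let $\psi'$ and $\bar\psi$ be the difference and the mean of two consecutive values. By \eqref{eq:cell}, $\E$ becomes
\begin{equation}\label{eq:1d}
\sum\big(4\varsigma^2|\bar\psi|^2+|\psi'|^2\big),\qquad\varsigma=|\sin(\theta/2)| .
\end{equation}
The corresponding homogeneous equation has the solutions $\lambda^{\pm n}$, where
\begin{equation*}
\lambda=\frac{1-\varsigma}{1+\varsigma}=e^{-\theta}+O(\theta^3)\qquad\mbox{and}\qquad0\le\lambda\le e^{-\theta/2}\qquad\mbox{for }0\le\theta\le\pi .
\end{equation*}
The solution $\lambda^n$ satisfies $|\psi'|=2\varsigma|\bar\psi|$, and its energy on $n\ge0$ is $2\varsigma$. It follows that on $\mathbb Z+\frac12$ the functional $\psi(\frac12)-\psi(-\frac12)$ is represented in \eqref{eq:1d} by $\operatorname{sgn}(n)\lambda^{|n|-1/2}/(2+2\varsigma)$. Transforming back, we see that $g_x=g(\cdot-x)$, where
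\begin{equation}\label{eq:g}
g(z)=\frac{\operatorname{sgn}z_2}{\pi}\int_0^\pi\frac{\varsigma}{1+\varsigma}\,\lambda^{|z_2|-1/2}\sin(\theta z_1)\,d\theta ,
\end{equation}
satisfies $\E(g_x,v)=\eta_xv$ on the infinite grid for all finitely supported $v$. It is the only square summable solution, so $g(z_1,z_2)=g(z_2,z_1)$. For $n\in\mathbb Z^2$, put $\Gamma(n)=\eta_{x+n}g_x$. Then
\begin{equation}\label{eq:Gamma}
\Gamma(n)=-\frac1\pi\int_0^\pi\frac{4\varsigma^3}{(1+\varsigma)^2}\,\lambda^{|n_2|-1}\cos(\theta n_1)\,d\theta\qquad\mbox{for }n_2\ne0 .
\end{equation}
We need the constants $\gamma_0=\Gamma(0,0)=4g(\frac12,\frac12)\in(0,2]$ and $\gamma_1=-\Gamma(0,1)\in(0,1]$.

\begin{lemma}\label{lem:asym}
We have $|g(z)|\le C|z|^{-2}$, $|\nabla g(z)|\le C(1+|z|)^{-3}$, and
\begin{equation*}
\Gamma(n)=-\frac3\pi\re\,(n_1+\mathrm in_2)^{-4}+O(|n|^{-5})\qquad\mbox{for }n\neq0.
\end{equation*}
\end{lemma}
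\begin{proof}
By symmetry, we may assume that the second coordinate has the larger modulus. The first two bounds follow from \eqref{eq:g} and $\lambda\le e^{-\theta/2}$, since a difference contributes a factor $O(\theta)$. For $m=|n_2|$, the factor in front of the cosine in \eqref{eq:Gamma} is $\frac12\theta^3e^{-m\theta}+O((\theta^4+m\theta^6)e^{-m\theta/2})$. Now use $\int_0^\infty\theta^3e^{-\theta(m-\mathrm in_1)}d\theta=6(n_1+\mathrm im)^{-4}$.
\end{proof}

Next, let the coefficient be $\sigma_+$ on one side of a grid line and $\sigma_-$ on the other. Let $x$ be a cell on the plus side, and let $\bar y$ denote the mirror image of $y$ in the line. Let $g^e_x$ be the even function that agrees with $g_x$ on the closed minus side. Put
\begin{equation*}
\psi_x=\frac{g_x+\tau g_x^e}{\sigma_+},\qquad\tau=\tau(\sigma_+,\sigma_-):=\frac{\sigma_+-\sigma_-}{\sigma_++\sigma_-}.
\end{equation*}
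Then $\E_\sigma(\psi_x,v)=\eta_xv$. To see this, let $\mathcal J(v)$ be the contribution of the minus side to $\E(g_x,v)$. It depends only on the values of $v$ on the line. Hence $\E_\sigma(g_x,v)=\sigma_+\eta_xv-(\sigma_+-\sigma_-)\mathcal J(v)$ and $\E_\sigma(g^e_x,v)=(\sigma_++\sigma_-)\mathcal J(v)$. The function $\psi_x$ obeys the same decay bounds as $g_x$, and
\begin{equation}\label{eq:image}
\sigma_+\eta_y\psi_x=\Gamma(y-x)-\tau\Gamma(\bar y-x)\qquad\mbox{for cells $y$ on the plus side.}
\end{equation}

\begin{lemma}\label{lem:loc}
Let $\sigma$ be complex and constant on each cell, with $\re\sigma\ge1$ and $|\sigma|\le a$. Define $G_x\in\G$ by $\E_\sigma(G_x,v)=\eta_xv$ for all $v\in\G$. Assume that $r\ge8$, that $B(x,r)\subset\Omega$, and that $\sigma$ has the above two-sided form in $B(x,r)$. Let $\chi$ be radial about $x$, with $\chi=1$ on $B(x,r/2)$, $\chi=0$ outside $B(x,3r/4)$, and $|\nabla\chi|\le4/r$. Then $\phi_x:=\chi\psi_x$ and $e_x:=G_x-\phi_x$ satisfy
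\begin{equation*}
|\E_\sigma(e_x,v)|\le Cr^{-2}\|\nabla v\|_{L^2(B(x,r)\setminus B(x,r/4))}\qquad\mbox{for all }v\in\G .
\end{equation*}
In particular, $\|\nabla e_x\|_{L^2(\Omega)}\le Cr^{-2}$. The constant depends only on $a$.
\end{lemma}
\begin{proof}
Since $\eta_xv=\eta_x(\chi v)$, we have $\E_\sigma(e_x,v)=\E_\sigma(\psi_x,\chi v)-\E_\sigma(\chi\psi_x,v)$. The right-hand side does not change if a constant is added to $v$. Only cells on which $\chi$ is not constant contribute to it. They lie in the stated ring, where $|\psi_x|\le Cr^{-2}$ and $|\nabla\psi_x|\le Cr^{-3}$. The Cauchy--Schwarz and Poincar\'e inequalities on the ring give the claim.
\end{proof}

\subsection{The load}\label{sec:load}
Let $\G_+$ and $\G_-$ consist of the functions in $\G$ that vanish on the closed lower and upper half of $\Omega$, respectively. From now on, $P$ is the $\E$-orthogonal projection onto the complement of $\G_+\oplus\G_-$. Functions in its range are discrete harmonic in both halves and hence even in $z_2$. Thus the operator $D^0$, which represents the energy of the lower half with respect to $\E$, satisfies
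\begin{equation}\label{eq:D0}
D^0=0\ \mbox{ on }\G_+,\qquad D^0=\tfrac12I\ \mbox{ on }P\G,\qquad D^0=I\ \mbox{ on }\G_- .
\end{equation}
Define $b^0\in\G$ by $\E(b^0,v)=F(v)$ for all $v\in\G$.

\begin{lemma}\label{lem:load}
Let $\ell$ be large, and let $x=(x_1,\frac12)$ be a cell with $|x_1|\le\ell/2$. Then
\begin{equation*}
|\eta_xb^0|\le C|x_1|/\ell^2\qquad\mbox{and}\qquad c/\ell\le(\eta_xPb^0)/x_1\le C/\ell .
\end{equation*}
\end{lemma}
\begin{proof}
By symmetry, let $x_1>0$. We have $\eta_xPb^0=\eta_xb^0-\eta_xb^+$, where $b^+\in\G_+$ solves the same equation in the upper half. Consider a rectangle of width $2\ell$ and height $m\in\{\ell,2\ell\}$, and let $t$ be the distance from its lower side. By \eqref{eq:1d}, the solution on it has the sine expansion
\begin{equation*}
\sum_\theta\frac{\cot(\theta/2)}{2m\varsigma^2}\,\sin(\theta t)\Big(1-\frac{\cosh\nu z_1}{\cosh\nu\ell}\Big),\qquad\theta=\frac{k\pi}m,\quad k<m\mbox{ odd},
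\end{equation*}
where $\nu=-\log\lambda\ge\theta/2$ and $\sinh(\nu/2)=\tan(\theta/2)$. Taking mixed differences gives
\begin{equation*}
-\eta_xb^+=\sum_\theta\frac{2\cot(\theta/2)}{\ell}\,\frac{\sinh\nu x_1}{\cosh\nu\ell},\qquad|\eta_xb^0|\le\frac1\ell\sum_\theta\frac{\sinh\nu x_1}{\cosh\nu\ell},
\end{equation*}
with $m=\ell$ and $m=2\ell$, respectively. All terms are positive. The quotient $\sinh\nu x_1/\cosh\nu\ell$ is at most $Ce^{-ck}x_1/\ell$, and for $k=1$ it is at least $cx_1/\ell$. The factor $\cot(\theta/2)/\ell$ is at most $C$, and for $k=1$ it is at least $c$.
\end{proof}

\section{Lower bounds}\label{sec:lower}
We give nonzero weights to a sparse set of cells next to the interfaces, called \emph{sites}. Each site has a \emph{colour} that determines its weight. Sites of different colours respond differently to the contrast across the interface, and this allows us to tell them apart.

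\subsection{Piecewise constant material parameter}
We place $p$, $p^2$, and $p^3$ sites on three of the four interfaces that meet at the centre of the square. The part of the solution that is scattered by the three groups in succession will have numerical rank of order $p^3$.

In this subsection, constants may depend on $a$, $\epsilon$, $N_1$, and $N_2$. They do not depend on the large integer $p$ or on the integer $\Lambda\ge e^{25p}$, which is chosen last. Put $\ell=N_1N_2\lceil e^{11p}\rceil\Lambda^2$ and
\begin{equation*}
\rho(i_1,i_2,i_3)=\big\lfloor\Lambda^2e^{4i_1+i_2/(4p)}\big\rfloor+i_3\Lambda+\tfrac12 .
\end{equation*}
With all indices running through $\{1,\ldots,p\}$, the three groups of sites are
\begin{equation*}
X_1=\{(-\rho(i_1,0,0),\tfrac12)\},\quad X_2=\{(\tfrac12,\rho(i_1,i_2,0))\},\quad X_3=\{(\rho(i_1,i_2,i_3),\tfrac12)\}.
\end{equation*}
The colour of a site in $X_l$ is $i_l$. Let $E^l_i$ be the coordinate projection onto the sites of colour $i$ in $X_l$. For a site $x$, let $\rho_x$ be its value of $\rho$ and let $\vartheta_x=4i_1+i_2/(4p)$, with $i_2=0$ on $X_1$. Then $\Lambda^2\le\rho_x\le e^{5p}\Lambda^2$, and distinct sites are at distance at least $\Lambda$.

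We only use coefficients that are constant on the four quadrants, with values $\sigma_{NE},\sigma_{NW},\sigma_{SW},\sigma_{SE}$. The contrasts at the three groups are
\begin{equation*}
\tau_1=\tau(\sigma_{NW},\sigma_{SW}),\qquad\tau_2=\tau(\sigma_{NE},\sigma_{NW}),\qquad\tau_3=\tau(\sigma_{NE},\sigma_{SE}).
\end{equation*}
Fix $1<\sigma_-<\sigma_+<a$. As the base point, take the coefficient equal to $\sigma_+$ in the upper half and to $\sigma_-$ in the lower half. Its contrasts are $\tau^*_1=\tau^*_3\in(0,1)$ and $\tau_2^*=0$. Keeping $\sigma_{NE}=\sigma_+$, we use $\zeta_l=\gamma_1(\tau^*_l-\tau_l)$, $l=1,2,3$, as holomorphic coordinates. Let $\mathbb D\subset\mathbb C^3$ be a fixed polydisc about the origin on which $\re\sigma\ge1$, $|\sigma|\le a$, and $|\tau_l|\le1$. For sites $x,y$ and $\vec\zeta\in\mathbb D$, define
\begin{equation*}
H_{yx}(\vec\zeta)=\sigma(x)\,\eta_yG_x\qquad\mbox{and}\qquad\beta_x(\vec\zeta)=F(G_x).
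\end{equation*}
These functions are holomorphic and do not depend on the weights.

\begin{lemma}\label{lem:H}
On $\mathbb D$ we have $|\beta_x|\le e^{Cp}$ and
\begin{equation*}
H_{yx}=\begin{cases}(\gamma_0+\gamma_1\tau_l)\delta_{xy}+O(\Lambda^{-3})&\mbox{if }x,y\in X_l,\\ O(\Lambda^{-8})&\mbox{if $x$ and $y$ lie in different groups.}\end{cases}
\end{equation*}
At $\vec\zeta=0$ we have $|\beta_x|\ge e^{-Cp}$ for $x\in X_1$. Moreover, for $l\in\{1,2\}$, any colour $i$, and any vector $v$ supported on $X_l$,
\begin{equation}\label{eq:inj}
|\Lambda^8E^{l+1}_iH(0)v|\ge e^{-Cp}|v| .
\end{equation}
\end{lemma}
\begin{proof}
First apply Lemma~\ref{lem:loc} with $r=|x|/2$, so that $\|\nabla e_x\|_{L^2}\le C\Lambda^{-4}$. For $x,y\in X_l$, the claim follows from \eqref{eq:image} if $y=x$, and from $|\eta_y\phi_x|\le C|y-x|^{-3}$ otherwise. If $x$ and $y$ lie in different groups, their discs are disjoint, and
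\begin{equation*}
\eta_yG_x=\eta_ye_x=\E_\sigma(\phi_y+e_y,e_x)=\E_\sigma(e_y,e_x)=O(\Lambda^{-8}).
\end{equation*}
The function $\phi_x$ is odd about $x$ in the direction of the interface, so $F(\phi_x)=0$. By the Friedrichs inequality, $|\beta_x|=|F(e_x)|\le C\ell^2\Lambda^{-4}\le e^{Cp}$.

Now let $\vec\zeta=0$. The number $\beta_x$ is $\eta_x$ applied to the solution on the unperturbed mesh. By \eqref{eq:D0}, this solution equals $(b^0+\tau_1^*Pb^0)/\sigma_+$ in the upper half. Lemma~\ref{lem:load} gives $|\beta_x|\ge c\Lambda^2/\ell\ge e^{-Cp}$ on $X_1$.

At the base point we may apply Lemma~\ref{lem:loc} with the horizontal axis as the line and with $r=\ell/2$. On the ring about $x$, the $L^2$-norm of $\nabla\phi_y$ is $O(\ell^{-2})$. Hence $\eta_ye_x=\E_\sigma(\phi_y+e_y,e_x)=O(\ell^{-4})$, and
\begin{equation*}
H_{yx}(0)=\Gamma(y-x)-\tau_1^*\Gamma(\bar y-x)+O(\ell^{-4}).
\end{equation*}
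Let exactly one of $x,y$ lie in $X_2$. By Lemma~\ref{lem:asym}, both values of $\Gamma$ equal $-\frac3\pi\re(\rho_x+\mathrm i\rho_y)^{-4}+O((\rho_x+\rho_y)^{-5})$. We also have $\log(\rho_x/\rho_y)=\vartheta_x-\vartheta_y+O(p/\Lambda)$ and $(e^{t/2}+\mathrm ie^{-t/2})^2=2(\sinh t+\mathrm i)$. Therefore
\begin{equation}\label{eq:kappa}
\rho_x^2\rho_y^2H_{yx}(0)=\frac{3(1-\tau_1^*)}{4\pi}\,\kappa(\vartheta_x-\vartheta_y)+O(e^{-24p}),\qquad\kappa(t)=\frac{1-\sinh^2t}{\cosh^4t}.
\end{equation}

Consider the square matrix $(\kappa(\vartheta_x-\vartheta_y))$, where $x\in X_l$ and $y$ runs through the sites of colour $i$ in $X_{l+1}$. We claim that its singular values are at least $e^{-20p}$.

For $l=1$, its diagonal entries are at least $\kappa(1/4)>0.8$. Since $|\kappa(t)|\le4e^{-2|t|}$, the moduli of the other entries in any row or column sum to less than $0.01$. So the singular values exceed $1/2$.

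For $l=2$, it is a principal submatrix of the Toeplitz matrix with entries $\kappa((n-n')/(4p))$, $n,n'\in\mathbb Z$. From $3\kappa=\cosh^{-2}-(\cosh^{-2})''$ we get the Fourier transform
\begin{equation*}
\widehat\kappa(\xi)=\frac{\pi\xi(1+\xi^2)}{3\sinh(\pi\xi/2)}\ge\frac23e^{-\pi|\xi|/2}.
\end{equation*}
By Poisson summation, the symbol of the Toeplitz matrix at $|\theta|\le\pi$ is at least $4p\,\widehat\kappa(4p\theta)\ge e^{-2\pi^2p}$. This proves the claim.

The error in \eqref{eq:kappa} has matrix norm $O(p^2e^{-24p})$, and $\Lambda^4\rho_x^{-2}\ge e^{-10p}$. This gives \eqref{eq:inj}.
\end{proof}

We now choose the weights, depending on a number $0\le z\le z_0:=\epsilon^2/4$. A site of colour $i$ in $X_l$ gets the weight $w\in[0,\epsilon^2/2]$ determined by
\begin{equation}\label{eq:weights}
\frac{w}{1+w(\gamma_0+\gamma_1\tau_l^*)}=\frac{zi}p,\qquad\mbox{so that}\qquad\frac{w}{1+w(\gamma_0+\gamma_1\tau_l)}=\frac{zi/p}{1-\zeta_lzi/p}.
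\end{equation}
For $J\subset\{1,2\}$, consider the $\epsilon$-mesh that has these weights on $X_3$ and on $X_l$ for $l\in J$, and zero weights elsewhere. Let $u_J(\vec\zeta)\in\G$ be its solution. For $\vec i\in\{1,\ldots,p\}^3$, define the following functions with values in $\mathbb C^{X_3}$:
\begin{align*}
y_{\vec i}(\vec\zeta)&=\Lambda^{16}E^3_{i_3}\big(HE^2_{i_2}HE^1_{i_1}+HE^1_{i_1}HE^2_{i_2}\big)\beta,\\
\Phi_z(\vec\zeta)&=\sum_{\vec i}y_{\vec i}(\vec\zeta)\prod_{l=1}^3\frac{zi_l/p}{1-\zeta_lzi_l/p}.
\end{align*}
By Lemma~\ref{lem:H}, they are bounded by $e^{Cp}$ on $\mathbb D$. The next lemma uses the classical multiple scattering expansion, cf.\ \cite{Foldy}.

\begin{lemma}\label{lem:born}
Uniformly for $\vec\zeta\in\mathbb D$ and $0\le z\le z_0$,
\begin{equation*}
\Lambda^{16}\sum_{J\subset\{1,2\}}(-1)^{|J|}\big(w_x\eta_xu_J(\vec\zeta)\big)_{x\in X_3}=\Phi_z(\vec\zeta)+O(e^{Cp}/\Lambda).
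\end{equation*}
\end{lemma}
\begin{proof}
Let $W_l$ be the diagonal matrix of the weights on $X_l$, extended by zero, and let $W_J=W_3+\sum_{l\in J}W_l$. By \eqref{eq:cell},
\begin{equation*}
\E_\sigma(u_J,v)+\sum_x\sigma(x)(W_J)_{xx}\,\eta_xu_J\,\eta_xv=F(v)\qquad\mbox{for all }v\in\G.
\end{equation*}
Taking $v=G_y$ and using $\eta_xG_y=\eta_yG_x$ gives $(I+HW_J)\eta u_J=\beta$. Write $H=H^d+H^o$, where $H^d$ consists of the three diagonal blocks. Put $R_l=W_l(I+H^dW_l)^{-1}$ and $R_J=R_3+\sum_{l\in J}R_l$. By Lemma~\ref{lem:H}, $\|H^o\|\le Cp^3\Lambda^{-8}$, and $R_l$ is within $Cp^3\Lambda^{-3}$ of the diagonal matrix on $X_l$ given by the second formula in \eqref{eq:weights}. Hence
\begin{equation*}
W_J\eta u_J=\sum_{m\ge0}(-R_JH^o)^mR_J\beta .
\end{equation*}
The terms with $m\ge3$ sum to $O(e^{Cp}\Lambda^{-24})$. Expand the others in $R_1,R_2,R_3$. Restriction to $X_3$ keeps the products that begin with $R_3$, and the alternating sum keeps those that contain both $R_1$ and $R_2$. What remains is $R_3(HR_2HR_1+HR_1HR_2)\beta$. Replacing each $R_l$ by its diagonal approximation gives the claim.
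\end{proof}

The vectors $y_{\vec i}$ depend on $\vec\zeta$, which could cause cancellation in $\Phi_z$. We exclude this by a suitable choice of $z$.

\begin{lemma}\label{lem:taylor}
Let $T(z)$ be the $p^3\times p^3$ matrix whose columns are the Taylor coefficients of $\Phi_z$ at the origin with multi-indices $\vec\alpha\in\{0,\ldots,p-1\}^3$. There is $z\in[0,z_0]$ such that $\mu_{\lceil p^3/4\rceil}(T(z))\ge e^{-Cp}$.
\end{lemma}
\begin{proof}
Let $Y=Y'+Y''$ have the columns $y_{\vec i}(0)$, split according to the two terms in their definition. Projections onto different colours have orthogonal ranges. Applying \eqref{eq:inj} twice and then the lower bound for $\beta$ on $X_1$, we get $|Y'\vec c|\ge e^{-Cp}|\vec c|$ for all $\vec c$. Since $E^1_{i_1}$ has rank one, the direction of a column of $Y''$ depends only on $i_1$ and $i_3$. So $Y''$ has rank at most $p^2$, and $\mu_n(Y)\ge e^{-Cp}$ for $n=p^3-p^2$.

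Column $\vec\alpha$ of $T(z)$ is a polynomial in $z$ of degree at most $\alpha_1+\alpha_2+\alpha_3+3\le3p$. Derivatives of the $y_{\vec i}$ contribute only to lower powers of $z$. The coefficients of these highest powers therefore form the matrix
\begin{equation*}
T_\infty=Y(\mathsf V\otimes\mathsf V\otimes\mathsf V),\qquad\mathsf V_{i\alpha}=(i/p)^{\alpha+1}.
\end{equation*}
The coefficients of the Lagrange polynomials for the nodes $i/p$ are bounded by $(2p)^{p-1}/((i-1)!\,(p-i)!)\le e^{Cp}$. Thus $\|\mathsf V^{-1}\|\le e^{Cp}$ and $\mu_n(T_\infty)\ge e^{-Cp}$.

There are at most $4^{p^3}$ minors of order $n$. By the Cauchy--Binet formula, one such minor of $T_\infty$ has modulus at least $e^{-Cpn}$. It is the leading coefficient of the same minor of $T(z)$, which is a polynomial of degree at most $3pn$. By Chebyshev's theorem, a monic polynomial of degree $d$ has modulus at least $(z_0/4)^d$ somewhere on $[0,z_0]$. So $\mu_1(T(z))\cdots\mu_n(T(z))\ge e^{-Cpn}$ for some $z\in[0,z_0]$. Cauchy's estimates give $\mu_1(T(z))\le e^{Cp}$. Hence $\mu_{\lceil n/2\rceil}(T(z))\ge e^{-Cp}$, and $n/2\ge p^3/4$.
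\end{proof}

\begin{theorem}\label{thm:lower}
Consider Example~1 for an $N_1\times N_2$ checkerboard with $N_1,N_2$ even and $f=1$. Let $a>1$ and $0<\epsilon\le1/4$. There is $C>0$ such that, for every $n\in\mathbb N$, some $\epsilon$-mesh fitted to the checkerboard satisfies
\begin{equation*}
d_n\ge e^{-Cn^{1/3}}\qquad\mbox{and}\qquad\mu_n(L_k)\ge e^{-Cn^{1/3}}\quad\mbox{for some }k\le Cn^{1/3}.
\end{equation*}
Consequently, for every small $\delta$ there is such a mesh with $\dim CK_j^\delta\ge c\log^3(1/\delta)$ for all $j\ge\log(1/\delta)$.
\end{theorem}
\begin{proof}
Each quadrant is a union of subdomains, so real points of $\mathbb D$ correspond to points of $S$. Choose a large $p\le Cn^{1/3}$ with $p^3\ge20n$, and take $z$ from Lemma~\ref{lem:taylor}.

Suppose that all four meshes of Lemma~\ref{lem:born} have $d_n\le\Lambda^{-17}$ on the rescaled square. On each of them, the map $v\mapsto(w_x\eta_xv)_{x\in X_3}$ has norm at most one by \eqref{eq:cell}. Let $Q$ be the orthogonal projection in $\mathbb R^{X_3}$ whose kernel is spanned by the images of the four optimal spaces. This kernel has dimension at most $4n<p^3/4$. By Lemma~\ref{lem:born}, $|Q\Phi_z|\le e^{Cp}/\Lambda$ at the real points of $\mathbb D$.

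By the two-constants theorem, a holomorphic function bounded by $1$ on a disc and by $\varepsilon\le1$ on a diameter is bounded by $\varepsilon^c$ on the concentric disc of half the radius. Applying this in each variable gives $|Q\Phi_z|\le e^{Cp}\Lambda^{-c}$ on $\frac12\mathbb D$. Cauchy's estimates and Lemma~\ref{lem:taylor} yield
\begin{equation*}
e^{-Cp}\le\mu_{4n+1}(T(z))\le\|QT(z)\|\le e^{Cp}\Lambda^{-c}.
\end{equation*}
The constants do not depend on $\Lambda$, so this is false for $\Lambda=\lceil e^{C_2p}\rceil$ with $C_2$ large. For this $\Lambda$, one of the four meshes has $d_n\ge\Lambda^{-17}/(4\ell^2)\ge e^{-Cp}$ on the unit square.

Next, apply Lemma~\ref{lem:hom}(ii) with $Y$ spanned by the first $n$ left singular vectors of $L_k$. Choose $k\le Cn^{1/3}$ so that the last term there is at most $d_n/2$. This gives the bound for $\mu_n(L_k)$. The dimension bound follows from \eqref{eq:count} by taking the largest $n$ with $Cn^{1/3}<\log(1/\delta)$.
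\end{proof}

\begin{remark}
For $j=\lceil\log(1/\delta)\rceil$, one of the steps in Definition~\ref{def:CK} must add at least $c\log^2(1/\delta)$ vectors on this mesh. Hence the singular values of the \emph{projected} linearisation matrices also admit no bound $Ce^{-cn}$ that is uniform in the mesh, the step, and the tolerance. Theorem~\ref{thm:lower} further shows that, for the $2\times2$ checkerboard, the general exponent $1/(s-1)$ of \cite{BC} is the best one valid on all meshes.
\end{remark}

\subsection{Deformation of geometry}
In Example~2, three operators are active along a whole interface, and Lemma~\ref{lem:two} is not available. We show that a row of sites can then record the order of the factors in a product.

Consider sites $x=(x_1,\frac12)$ with a diagonal matrix of weights $W$. Let $G$ have the columns $G_x$ of Lemma~\ref{lem:loc} for $\sigma=1$. Adjoints refer to $\E$, so that $G^*v=(\eta_xv)_x$. A superscript $0$ marks operators of the unperturbed mesh. By \eqref{eq:cell}, the inner product of the perturbed mesh is $\E((I+GWG^*)\,\cdot,\cdot)$, while the forms on the lower half are unchanged. Thus $A_1=RA_1^0$, $A_2=RA_2^0$, and $b=Rb^0$, where
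\begin{equation*}
R=(I+GWG^*)^{-1}=I-G\widetilde WG^*,\qquad\widetilde W=(I+WG^*G)^{-1}W .
\end{equation*}
With $P$ as in Section~\ref{sec:load}, we put
\begin{equation*}
D=A_1+A_2,\qquad\Pi=4D(I-D)(I-2D),\qquad M=\widetilde WG^*PG,\qquad U=RPG .
\end{equation*}

\begin{lemma}\label{lem:alg}
Let $Z$ be a linear combination of $A_1$ and $A_2$. Then $U=G(I-M)$ on the lower half, and
\begin{gather*}
(I-2D)U=UM,\qquad\Pi ZU=U(I-M^2)\widetilde W\,G^*Z^0G\,(I-M),\\
\Pi b=U\beta,\qquad\mbox{where}\quad\beta:=(I+M)\widetilde W(G^*Pb^0-M^TG^*b^0).
\end{gather*}
\end{lemma}
\begin{proof}
The columns of $G$ are orthogonal to $\G_-$. So $PG=G$ on the lower half, and $2D^0G=PG$ by \eqref{eq:D0}. Since $U=PG-GM$, the first claim follows. For $v\in P\G$ we get $2D^0Rv=v-PG\widetilde WG^*v$, and hence
\begin{equation*}
(I-2D)Rv=U\widetilde WG^*v .
\end{equation*}
Taking for $v$ the columns of $PG$ gives $(I-2D)U=UM$.

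For any $u\in\G$, the function $Du-\frac12RPu$ lies in $\G_-$, where $D=I$. Using $2(I-D)=I+(I-2D)$, we obtain $\Pi u=U(I+M)\widetilde WG^*Pu$. As $G^*PR=U^*$, this means that $\Pi R=U(I+M)\widetilde WU^*$. Apply this identity to $b^0$ and to $Z^0U$. In the second case, use $U^*Z^0U=(I-M)^TG^*Z^0G(I-M)$ and $\widetilde WM^T=M\widetilde W$.
\end{proof}

Let $q,p,\Lambda\in\mathbb N$, $n_0=pq^p$, and $\ell=(\Lambda n_0)^3$. We take the sites $(\Lambda(n_0+l)+\frac12,\frac12)$ for $l=1,\ldots,n_0$ and divide them into $q^p$ blocks of $p$ consecutive sites. The blocks are coloured so that each word in $\{1,\ldots,q\}^p$ is spelled by exactly one block. A site of colour $i$ gets the weight $w\le\epsilon^2/2$ with $w/(1+\gamma_0w)=m_i:=\epsilon^2i/(4q)$.

Let $\Theta_i$ be the diagonal matrix with entry $1$ at the sites of colour $i$ and $1/q$ at the others. Let $\mathsf J_{ll'}=(1+|l-l'|)^{-4}$. In the rest of this subsection, matrix inequalities are meant entrywise.

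\begin{lemma}\label{lem:letters}
There are absolute constants $c_1,c_2>0$ with the following property. Given $q$ and $\epsilon$, one can choose $\Lambda$ and non-commutative polynomials $\pi_1,\ldots,\pi_q$ of degree at most $q+3$, all independent of $p$, such that
\begin{equation*}
\pi_i(A_1,A_2)\,U=UB_i\qquad\mbox{with}\qquad c_1\Theta_i\mathsf J\le B_i\le c_2\Theta_i\mathsf J .
\end{equation*}
Moreover, $\|U\vec c\|\ge c|\vec c|$ for all $\vec c$, and the entries of $\beta$ lie between $c\Lambda n_0/\ell$ and $C\Lambda n_0/\ell$, with $c,C>0$ independent of $p$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:asym} and Lemma~\ref{lem:loc} with $r=\ell/2$, we have $\|\nabla(G_x-g_x)\|_{L^2(\mathbb R^2)}\le C\ell^{-2}$. Since $\ell^{-2}\le\Lambda^{-6}\mathsf J_{ll'}$, we may compute on the infinite grid, with entrywise errors $O(\Lambda^{-6}\mathsf J_{ll'})$. There, for $n=\Lambda(l-l')$, the entries of $G^*G$, $G^*D^0G$, and $G^*(A_1^0-A_2^0)G$ are, respectively, $\Gamma(n,0)$,
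\begin{equation*}
\mathsf d(n)=\frac1\pi\int_0^\pi\frac{2\varsigma^3\cos n\theta}{(1+\varsigma)^2}\,d\theta,\qquad\mbox{and}\qquad\mathsf e(n)=\frac1\pi\int_0^\pi\frac{\varsigma^5\cos n\theta}{(1+\varsigma)^2}\,d\theta .
\end{equation*}
Indeed, the transform of $g_x$ has modulus $\varsigma/(1+\varsigma)$ on the interface, and a decaying mode has energy $2\varsigma$. By \eqref{eq:cell}, the difference of the two directional energies has the density $4\varsigma^2|\bar\psi|^2-(1-\varsigma^2)|\psi'|^2$. For a decaying mode, this is $\varsigma^2/2$ times the density in \eqref{eq:1d}.

By \eqref{eq:Gamma} and Lemma~\ref{lem:asym}, $\mathsf d(n)=-\frac12\Gamma(n,1)=\frac3{2\pi}n^{-4}+O(|n|^{-5})$. Consequently
\begin{equation*}
\mathsf e(n)=\tfrac18\big(2\mathsf d(n)-\mathsf d(n-1)-\mathsf d(n+1)\big)=O(|n|^{-5}),
\end{equation*}
whereas $\mathsf e(0)>0$. Put $\omega=(\mathsf e(0)+\Lambda^{-4})/\mathsf d(0)$, $Z=\Lambda^4(\omega D-A_1+A_2)$, and $T=G^*Z^0G$. Then
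\begin{equation*}
T_{ll}=1+O(\Lambda^{-2}),\qquad T_{ll'}=|l-l'|^{-4}\Big(\frac{3\omega}{2\pi}+O(\Lambda^{-1})\Big)\quad\mbox{for }l\ne l' .
\end{equation*}
Hence $2c_1\mathsf J\le T\le\frac12c_2\mathsf J$ for large $\Lambda$, with absolute constants $c_1,c_2>0$.

Since $\mathsf J^2\le C\mathsf J$, the norm $\max_{l,l'}|B_{ll'}|/\mathsf J_{ll'}$ is submultiplicative up to an absolute constant, cf.\ \cite{Jaf}. It also controls the $\ell^2$ and $\ell^\infty$ operator norms. Let $W_0$ be the diagonal matrix of the numbers $m_i$. In this norm, $G^*G=\gamma_0I+O(\Lambda^{-4})$ and $G^*PG=2G^*D^0G=\gamma_1I+O(\Lambda^{-4})$. Therefore
\begin{equation*}
\widetilde W=W_0+O(\Lambda^{-4})\qquad\mbox{and}\qquad M=\gamma_1W_0+O(\Lambda^{-4}).
\end{equation*}
By interpolation, choose polynomials $f_i$ of degree less than $q$ with $f_i(\gamma_1W_0)(I-\gamma_1^2W_0^2)W_0=\Theta_i$. Put $\pi_i=f_i(I-2D)\,\Pi Z$. Lemma~\ref{lem:alg} gives $\pi_iU=UB_i$ with
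\begin{equation*}
B_i=f_i(M)(I-M^2)\widetilde WT(I-M)=\Theta_iT(I-\gamma_1W_0)+O(\Lambda^{-4}),
\end{equation*}
where the implied constant depends only on $q$ and $\epsilon$. As $\gamma_1m_i\le1/64$, the bounds for $B_i$ hold once $\Lambda$ is large.

The energy of $U\vec c$ in the lower half is $\vec c^{\,T}(I-M)^TG^*D^0G(I-M)\vec c\ge c|\vec c|^2$. The bounds for $\beta$ follow from its definition, the expansions of $\widetilde W$ and $M$, and Lemma~\ref{lem:load}, after increasing $\Lambda$ if necessary.
\end{proof}

\begin{theorem}\label{thm:alg}
Consider Example~2 with $f=1$, $a>1$, and $0<\epsilon\le1/4$. On every mesh,
\begin{equation*}
d_n\le Ce^{-cn}\qquad\mbox{and}\qquad\mu_n(L_k)\le n^{-1/2}\|b\|\qquad\mbox{for all }n,k .
\end{equation*}
On the other hand, for every $n\ge2$ there are an $\epsilon$-mesh and an index $k\le C\log n$ such that $\mu_n(L_k)\ge n^{-C}$. Consequently, for every small $\delta$ there is an $\epsilon$-mesh with $\dim CK^\delta_j\ge\delta^{-c}$ for all $j\ge\log(1/\delta)$. The constants depend only on $a$ and $\epsilon$.
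\end{theorem}
\begin{proof}
The map $t\mapsto u(t,1/t,1)$ is holomorphic for $\re t>0$, with local bounds independent of the mesh. Polynomial approximation on $[1/a,a]$ gives the bound for $d_n$. The upper bound for $\mu_n(L_k)$ follows from $\|L_k\|_F\le\|b\|$.

For the lower bound, fix an integer $q\ge3(64c_2/c_1)^2$ and apply Lemma~\ref{lem:letters}. Let $Y$ be the $q^p\times q^p$ matrix whose entry $(\vec i',\vec i)$ is the value of $B_{i_p}\cdots B_{i_1}\beta$ at the last site of the block that spells $\vec i'$. This entry is a sum of nonnegative terms, one for each sequence of sites. For $\vec i'=\vec i$, keep only the sequence that starts at the first site of the block, stays there for one step, and then advances one site per step. This gives
\begin{equation*}
Y_{\vec i\vec i}\ge y_0:=(c_1/16)^p\min_l\beta_l .
\end{equation*}
We have $\sum_i\Theta_i\le2I$, and the row sums of $\mathsf J$ are at most $2$. So the row sums of $Y$ are at most $y_1:=(4c_2)^p\max_l\beta_l$, and $\|Y\|_F\le q^{p/2}y_1$. If $m$ singular values of $Y$ exceed $y_0/2$, then
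\begin{equation*}
q^py_0\le\operatorname{tr}Y\le\sum_l\mu_l(Y)\le\sqrt m\,q^{p/2}y_1+q^py_0/2 .
\end{equation*}
Thus $m\ge q^p(y_0/2y_1)^2\ge c\,3^p\ge2^p$ for large $p$.

The matrix with the columns $\pi_{i_p}\cdots\pi_{i_1}\Pi b=UB_{i_p}\cdots B_{i_1}\beta$ therefore has $2^p$ singular values larger than $cy_0\ge C^{-p}$. By Lemma~\ref{lem:hom}(i), it is the product of $L_k$, where $k=(q+3)p+3$, and a matrix of norm at most $C^p$. Since also $\ell\le C^p$, we obtain $\mu_{2^p}(L_k)\ge C^{-p}$ on the unit square. Now choose a large $p\le C\log n$ with $2^p\ge n$. The dimension bound follows from \eqref{eq:count} by taking the largest $n$ with $C\log n<\log(1/\delta)$.
\end{proof}

\section{Conclusions}\label{sec:con}
For planar problems with a scalar coefficient that is constant on polygons, the space in Definition~\ref{def:CK} has dimension $O(\log^3(1/\delta))$ on every fitted shape-regular mesh, see Theorem~\ref{thm:upper}. On even checkerboards, no reduced basis method has a better worst-case order, see Theorem~\ref{thm:lower}. There, ignoring that the parameters commute affects only the constants of the worst-case rate. In the deformation example, the worst-case dimension is instead exponentially larger than necessary, see Theorem~\ref{thm:alg}.

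The lower bounds use specially constructed meshes, and they are proved at accuracies that are high powers of the mesh size. They are therefore compatible with the faster decay seen in \cite{AH} on particular meshes. We have not determined the sharp joint dependence on $\delta$ and the mesh size. We have also not treated the geometry with a hole, three-dimensional problems, or the second algorithm of \cite{AH}, which truncates inside the recursion.

\end{document}
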